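\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{\top}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Meas}{\mathrm{MEAS}}
\newcommand{\Bstat}{\mathrm{BSTAT}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\s}{s}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
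\DeclareMathOperator{\re}{Re}

\title{The complexity of computing Bouligand stationary points\\ in low-rank optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a smooth function over the real matrices of rank at most $r$ is NP-hard, and the accepted substitute for a minimizer is a Bouligand stationary point. This paper determines how hard the substitute is to compute when the accuracy is given in binary. For every fixed $r$, the problem is PLS-complete, that is, as hard as any local search problem, even for strongly convex quadratic functions with condition number arbitrarily close to $1$. The weaker task of making the standard stationarity measure small is PLS-complete if $r$ is odd but CLS-complete if $r$ is even, and hardness holds for weighted low-rank approximation with almost equal weights. Thus, for even $r$, excluding the false stationary points caused by the singularities of the determinantal variety makes the problem strictly harder, unless $\mathrm{PLS} \subseteq \mathrm{PPAD}$. Furthermore, for every $r$, finding a stationary point of a matrix completion problem that is no worse than a given initial point is PLS-complete.
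\end{abstract}

\section{Introduction}
\label{sec:intro}
Many tasks in data analysis ask for a matrix of small rank that fits data in the least-squares sense. They take the form
\begin{equation}
\label{eq:problem}
\min_{X \in \R_{\le r}^{m \times n}} f(X), \qquad f(X) := \tfrac12 \ip{X-A}{\cH(X-A)},
\end{equation}
where $\R_{\le r}^{m \times n} := \{X \in \R^{m \times n} \mid \rank X \le r\}$, $1 \le r < \min\{m,n\}$, and $\cH \ne 0$ is a self-adjoint positive-semidefinite operator. If $\cH$ is the entrywise multiplication by a matrix $W$ of weights, then \eqref{eq:problem} is a \emph{weighted low-rank approximation} (WLRA) problem. If all weights are $0$ or $1$, it is a \emph{matrix completion} problem.

The following is known: (i) WLRA is solved by a singular value decomposition if the weights are equal, and is NP-hard in general, already for $r = 1$ \cite{GG}; (ii) algorithms therefore aim at Bouligand stationary (B-stationary) points, which are the zeros of the norm $\s(X)$ of a projection of $-\nabla f(X)$ onto the tangent cone \cite{SU}; (iii) this measure can tend to zero along a sequence whose limit has rank smaller than $r$ and is not B-stationary, an event called an \emph{apocalypse} \cite{LKB}; (iv) a few algorithms nevertheless accumulate only at B-stationary points \cite{LKB,OGA,OA23,OW,OA24}; (v) one of them, the CRFDR algorithm of Olikier and Absil, has cheap iterations and achieves $\s(X) \le \varepsilon$ within $O(\varepsilon^{-2})$ of them if its iterates are bounded \cite[\S 4.1]{OA24}.

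The last bound is exponential in the number of digits of $\varepsilon$. Moreover, as stressed in \cite{OA24}, it says nothing about apocalypses. This raises two questions. Can B-stationary points be computed in polynomial time? Is computing them harder than making $\s$ small? This paper answers both, up to standard complexity assumptions, for the following formalization.

\begin{definition}
\label{def:problems}
Fix $r$. The input of $\Meas_r$ consists of a positive-definite $\cH$, a matrix $A$, and $\varepsilon > 0$, all rational and written in binary. A solution is a rational $X \in \R_{\le r}^{m \times n}$ such that
\begin{equation*}
\text{(a) } \norm{\nabla f(X)} \le \varepsilon \qquad \text{or} \qquad \text{(b) } \rank X = r \text{ and } \s(X) \le \varepsilon.
\end{equation*}
The problem $\Bstat_r$ has an additional input $\Lambda \ge 12 m^2 n \tr \cH$, and requires in case (b) that also $\norm{\nabla f(X)} \le \Lambda \sigma_r(X)$.
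\end{definition}

Up to a factor $\sqrt{\min\{m,n\}}$ in the accuracy, $\Meas_r$ asks for $\s(X) \le \varepsilon$; see \eqref{eq:deficient}. The additional requirement in $\Bstat_r$ excludes apocalypses: for fixed $\Lambda$, every limit of solutions as $\varepsilon \to 0$ is B-stationary. Conversely, every B-stationary point meets the requirements with $\varepsilon = 0$ if $\Lambda$ is large enough.

The answers involve the class PLS of local search problems, the class PPAD of Brouwer fixed-point problems, and their intersection CLS. None of them is believed to be solvable in polynomial time, and $\mathrm{PLS} \not\subseteq \mathrm{PPAD}$ in the black-box model; see \cite[Corollary~1]{HZ} and the references in its proof. In the three theorems, $r \ge 1$ and $\tau > 0$ are arbitrary constants.

\begin{theorem}
\label{thm:B}
$\Bstat_r$ is PLS-complete. Finding a matrix within distance $\varepsilon$ of a B-stationary point is PLS-hard. Both hardness results hold for operators $\cH$ with condition number at most $1+\tau$ and, if $r$ is odd, for WLRA with weights in $[1,1+\tau]$.
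\end{theorem}

\begin{theorem}
\label{thm:meas}
$\Meas_r$ is PLS-complete if $r$ is odd and CLS-complete if $r$ is even. In both cases, hardness holds for WLRA with weights in $[1,1+\tau]$.
\end{theorem}

A descent method delivers more than stationarity. In the \emph{descent version} of either problem, $\cH$ may be singular, a rational $X_0 \in \R_{\le r}^{m \times n}$ is given, and a solution must also satisfy $f(X) \le f(X_0)$.

\begin{theorem}
\label{thm:descent}
The descent versions of $\Meas_r$ and $\Bstat_r$ are PLS-complete. Hardness holds for WLRA with weights in $[1,1+\tau]$, and for matrix completion with at most a fraction $\tau$ of each row missing.
\end{theorem}

The closest earlier results concern other domains. Finding a Karush--Kuhn--Tucker (KKT) point on a box is CLS-complete for functions given by circuits \cite{FGHS}, for polynomials of degree five \cite{BR}, and for nonconvex quadratics \cite{FGHSQP}. Hollender and Zampetakis \cite{HZ} proved PLS-completeness of unconstrained stationarity for bounded functions given by Turing machines; the idea of hiding all critical points of a periodic function is theirs. Unconstrained polynomials are treated in \cite{AH}, and second-order conditions in \cite{KPP} and, on the determinantal variety, in \cite{YGY}. The connection between a nonzero Euler characteristic and PPAD is due to Goldberg and Hollender \cite{GH}. In \eqref{eq:problem}, the function is convex and well conditioned, and the rank constraint is the only source of difficulty. Guarantees for well-conditioned problems, such as \cite{BNS}, assume that the data are close to having rank at most $r$, which fails in the instances built here.

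The proof of hardness goes as follows. Problem \eqref{eq:problem} typically has many saddle points, and each of them must reveal a solution of a hard problem. A quartic polynomial depending on an angle is first constructed such that, at each of its critical points, either a locally maximal cut can be read off or the derivative with respect to the angle is positive. Eliminating one factor of $X$ turns WLRA into a problem on a Grassmann manifold. Weights and data are chosen so that all critical points lie near certain tori, along which copies of the quartic are planted. If $r$ is odd, no torus reduces to a point, and stationarity along the torus forces some copy to reveal a cut. If $r$ is even, the Euler characteristic of the Grassmann manifold prevents this. For B-stationarity, the obstruction is then removed by moving the unwanted critical points to the singular part of the variety, where they are not B-stationary.

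Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:upper} the upper bounds. The quartic is constructed in Section~\ref{sec:quartic} and planted in Section~\ref{sec:plant}. The three theorems are proven in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
This section fixes the notation and states the results that are used without proof. Matrices carry the Frobenius inner product and norm, $\sigma_j(X)$ is the $j$th largest singular value of $X$, $X^\dagger$ is its pseudoinverse, and $[X,Y] := XY-YX$. Projectors are orthogonal. The symbol $\K$ stands for $\R$ or $\C$, and $\D$ for the closed unit ball of $\K$. Gradients on $\C = \R^2$ are real gradients. Finally, $t_+ := \max\{t,0\}$.

\subsection{Stationarity}
The next facts are from \cite{SU}; see also \cite[\S 2.2]{OA24}. If $\rank X = r$, then the tangent cone at $X$ is the subspace $\R^{m \times m}X + X\R^{n \times n}$, and the projection onto it is $Z \mapsto Z - (I-XX^\dagger)Z(I-X^\dagger X)$. If $\rank X < r$, then
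\begin{equation}
\label{eq:deficient}
\norm{\nabla f(X)}/\sqrt{\min\{m,n\}} \le \s(X) \le \norm{\nabla f(X)}.
\end{equation}
A point $z$ of a convex set is called \emph{$\varepsilon$-stationary} for a function $h$ on that set if $\ip{\nabla h(z)}{z'-z} \ge -\varepsilon$ for all $z'$ in the set.

\subsection{Total search problems}
A problem is in PLS \cite{JPY} if it reduces to the following one. Given a set of nodes of polynomial bit size, one node of it, a neighbor map, and a potential, find a node whose neighbor does not have a smaller potential. The set must be recognizable, and the two maps computable, in polynomial time. See \cite{Pap} for PPAD.

\begin{theorem}
\label{thm:cited}
\begin{enumerate}
\item[(i)] \cite{SY} The following problem, \emph{local max-cut}, is PLS-complete. Given nonnegative integers $w_{ij}$, find $x \in \{0,1\}^k$ such that no change of a single coordinate decreases $F(x) := \sum_{i<j} w_{ij}(x_ix_j + (1-x_i)(1-x_j))$.
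\item[(ii)] \cite{FGHS} $\mathrm{CLS} = \mathrm{PPAD} \cap \mathrm{PLS}$.
\item[(iii)] \cite{FGHSQP} The following problem, \emph{box QP}, is CLS-complete. Given a quadratic polynomial and $\varepsilon > 0$ in binary, find an $\varepsilon$-stationary point on $[-1,1]^k$.
\item[(iv)] \cite[\S 8.2]{GH} The following problem is in PPAD. A directed graph with in- and out-degrees at most one is given by successor and predecessor circuits, together with a nonempty explicit list of sources. Find a sink or an unlisted source.
\end{enumerate}
\end{theorem}

Item (iii) is stated in \cite{FGHSQP} for exact and approximate KKT points. The version above follows by moving to the boundary every coordinate within $\sqrt\varepsilon$ of it, which gives an $O(\sqrt\varepsilon)$-KKT point.

\subsection{Orders of magnitude}
Each construction below introduces a parameter that is a sufficiently small (or large) power of two. The constant hidden in $O(\cdot)$ never depends on that parameter or on the point under consideration. It is at most $2^{\mathrm{poly}}$, where poly is a polynomial in the bit size of the data fixed earlier, which may depend on $r$ and $\tau$. Hence the parameter has polynomially many bits. Only a constant number of constructions are composed, and ``one can compute'' always means in polynomial time.

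A real polynomial on a compact set is called \emph{programmable} if it is given by an arithmetic circuit, with operations $+$, $-$, $\times$ and rational constants, together with a bound, in binary, on the values of all gates on that set. By induction on the gates, its first and second derivatives are then $O(1)$ on the set.

\section{Membership in PLS and PPAD}
\label{sec:upper}
The neighbor map in Proposition~\ref{prop:PLS} is a rational variant of the CRFDR map of \cite{OA24}. Bounding the nodes through the decrease in $f$ follows \cite[\S 3.1]{HZ}.

\begin{proposition}
\label{prop:PLS}
$\Meas_r$, $\Bstat_r$, and their descent versions are in PLS.
\end{proposition}

\begin{proof}
It suffices to treat the descent version of $\Bstat_r$. Let $L := \tr \cH$ and $\varepsilon_1 := \varepsilon/(mn)$. Let $X \in \R_{\le r}^{m \times n}$ be rational and violate the requirements of $\Bstat_r$, so that $\gamma := \norm{\nabla f(X)} > \varepsilon$.

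If $\rank X = r$ and $\s(X) > \varepsilon$, let $\hat X := X$, and let $G$ be the one of $-XX^\dagger \nabla f(X)$ and $-\nabla f(X)X^\dagger X$ with the larger norm. Otherwise $\gamma > \Lambda\sigma_r(X)$. Let then $G$ be obtained from $-\nabla f(X)$ by keeping one entry of largest magnitude, so that $\norm{G}^2 \ge \gamma^2/(mn)$. If $\rank X < r$, let $\hat X := X$. If $\rank X = r$, let $v$ be a longest column of $X^\dagger$ and $\hat X := X - Xvv^\tp/\norm{v}^2$. This matrix has rank $r-1$. Since $\norm{Xv} \le 1$ and $\norm{v} \ge 1/(\sqrt m\,\sigma_r(X))$,
\begin{equation*}
\rho := \norm{X-\hat X} \le \sqrt m\,\sigma_r(X) \le \gamma/(12mnL).
\end{equation*}
In all cases, $X^+ := \hat X + G/L$ has rank at most $r$, $\ip{\nabla f(X)}{G} = -\norm{G}^2$, $\norm{G} \ge \varepsilon_1$, and $\norm{X^+-X} \le 2\norm{G}/L$. With $\rho = 0$ if $\hat X = X$,
\begin{equation*}
f(X^+) - f(X) \le -\frac{\norm{G}^2}{2L} + 3\gamma\rho \le -\frac{\norm{G}^2}{4L}.
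\end{equation*}
Thus the potential $\Phi(X) := f(X) + \frac{\varepsilon_1}{16}\max_{i,j}|(X-X_0)_{ij}|$ decreases by at least $\varepsilon_1^2/(8L)$.

As $f \ge 0$, every matrix with $\Phi \le f(X_0)$ is $O(1)$. If it is rational and of rank at most $r$, then Gram--Schmidt orthogonalization of its rows, with scaling by powers of two, factors it as $UV^\tp$ with rational $O(1)$ factors having $r$ columns. Take as nodes $X_0$ and the pairs $(U,V)$ obeying that bound, with entries in $\eta\mathbb{Z}$, such that $\Phi(UV^\tp) \le f(X_0)$. A solution is its own neighbor. The neighbor of any other node is obtained by factoring $X^+$ and rounding the factors toward zero. Rounding changes $\Phi$ by $O(\eta)$, so the potential still decreases if $\eta$ is small.
\end{proof}

\begin{proposition}
\label{prop:PPAD}
The restriction of $\Meas_r$ to the instances where $r$ is even or $\min\{m,n\}$ is odd is in PPAD.
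\end{proposition}

\begin{proof}
Assume that $n \le m$, transposing if necessary. For a symmetric $Z \in \R^{n \times n}$, let $Y$ minimize $f(YZ) + \frac12\norm{Y(I-Z)}^2$. This function of $Y$ is strongly convex, uniformly in $Z$, because $Z^2+(I-Z)^2 \succeq I/2$. Set $X := YZ$, $G := \nabla f(X)$, and $S(Z) := X^\tp G + G^\tp X$. If $Z$ is a projector $\Pi$, then $X = X\Pi$ and $G\Pi = 0$, hence $[\Pi,[\Pi,S(\Pi)]] = S(\Pi)$, whose norm is $\sqrt2\norm{X^\tp G}$. With $H := \diag(1,\dots,n)$, define
\begin{equation*}
\Theta(t,Z) := Z^2 - Z + [Z,[Z,(1-t)H + tS(Z)]], \qquad t \in [0,1], \quad |Z_{ij}| \le 2.
\end{equation*}
The commutator is orthogonal to $Z^2-Z$. Thus, if $\Theta(t,Z) = O(\eta)$, then $Z$ is within $O(\eta)$ of a projector $\Pi$, and $\Theta(t,\Pi) = O(\eta)$. If $t = 0$, this gives $[\Pi,H] = O(\eta)$, so $Z$ is within $O(\eta)$ of a diagonal projector.

At the diagonal projector with support $\mathcal S$, the derivative of $\Theta(0,\cdot)$ multiplies the entry $(a,b)$ by $1$ if $a,b \in \mathcal S$, by $-1$ if $a,b \notin \mathcal S$, and by $b-a$ if $a \in \mathcal S$ and $b \notin \mathcal S$. Up to a common sign, the signs of its determinant for $|\mathcal S| = r$ add up to
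\begin{equation}
\label{eq:euler}
\sum_{|\mathcal S| = r} (-1)^{\#\{(a,b) \,\mid\, a \in \mathcal S,\ b \notin \mathcal S,\ b<a\}} = \binom{\lfloor n/2 \rfloor}{\lfloor r/2 \rfloor} \ne 0.
\end{equation}
Indeed, the sum is the Gaussian binomial coefficient at $q = -1$, which has this value unless $n$ is even and $r$ is odd.

Let $\bar\Theta$ be the piecewise-linear interpolant of $\Theta$ on the Freudenthal triangulation with step $\eta$, with one modification. At the vertices with $t = 0$ that are within $\sqrt\eta$ of a diagonal projector, $\Theta(0,\cdot)$ is replaced by its linearization at that projector. Then $\bar\Theta = \Theta + O(\eta)$, and the zeros of $\bar\Theta(0,\cdot)$ are exactly the diagonal projectors, near which it is affine. By complementary pivoting theory \cite{ES,Todd}, the zero set of $\bar\Theta$, lexicographically perturbed, is a disjoint union of oriented polygonal loops and of paths that end on the boundary. The next and previous faces crossed by a path are found by one pivot. An end with $t = 0$ is a source or a sink according to the sign of the above determinant.

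Keep the components on which $|\tr Z - r| < 1/2$. They stay near projectors, so all their ends have $t \in \{0,1\}$. The $\binom nr$ ends with $t = 0$ are explicitly known. By \eqref{eq:euler}, after reversing the orientation if needed, sources outnumber sinks among them. Join each of those sinks to a different one of those sources. By Theorem~\ref{thm:cited}(iv), finding an end with $t = 1$ is in PPAD. It provides $Z$ within $O(\eta)$ of a projector of rank $r$. Let $\Pi$ be the rational projector onto the span of $r$ columns of $Z$ of maximal volume. Then $\Pi = Z + O(\eta)$, and the corresponding $X$ and $G$ satisfy $X = X\Pi$, $G\Pi = 0$, and $X^\tp G = O(\eta)$.

It remains to deal with a small $\sigma_r(X)$, which is done by moving along an apocalypse; compare \cite[Proposition~2.10]{LKB}. As $\rank G \le n-r \le m-r$, one can compute $U \in \R^{m \times r}$ with $U^\tp G = 0$ and $V \in \R^{n \times r}$ with $\Pi V = V$, both with orthogonal columns of norms in $[1/2,1]$. Let $X_t := X + tUV^\tp$, and take $\eta = \theta^{r+1}$. The polynomial $\det(U^\tp X_tV)$ has degree $r$ and leading coefficient at least $16^{-r}$. Its $r$th finite difference shows that its magnitude is at least $(\theta/32)^r$ for some $t \in \{0,\theta,\dots,r\theta\}$. For that $t$, $\rank X_t = r$ and $1/\sigma_r(X_t) = O(\theta^{-r})$. Since $X_t^\tp G = X^\tp G$, it follows that $X_tX_t^\dagger G = O(\theta)$. Also, $GX_t^\dagger X_t = 0$ and $\nabla f(X_t) = G + O(\theta)$. Hence $\s(X_t) = O(\theta)$.
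\end{proof}

\section{Quartic polynomials with hard critical points}
\label{sec:quartic}
In this section, local max-cut is encoded in a function that depends on an angle (Section~\ref{subsec:angle}). That function is then converted into an unconstrained quartic of a special form (Section~\ref{subsec:degree}).

\subsection{A function depending on an angle}
\label{subsec:angle}
Fix an instance of local max-cut and $c := 2^{-10}$. A point of $[0,1]^k$ is called \emph{decisive} if it is within $1/4$, in the maximum norm, of a solution.

\begin{lemma}
\label{lem:phi}
One can compute programmable $\phi,\psi : [0,1]^k \to [0,1]$ and $\varepsilon_1 > 0$ such that:
\begin{enumerate}
\item[(i)] if $x$ is $\varepsilon_1$-stationary for $-\phi$, then $\phi(x) \le c$ or $x$ is decisive;
\item[(ii)] if $x$ is $\varepsilon_1$-stationary for $-\psi$, then $\psi(x) \ge 1-c$;
\item[(iii)] $\psi \le \phi + 2c$.
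\end{enumerate}
\end{lemma}

\begin{proof}
At each vertex of the cube that is not a solution, \emph{select} the edge of smallest index along which $F$ decreases. For each $i$, a NAND circuit with inputs $(x_j)_{j \ne i}$ outputs $0$ if the edge in direction $i$ through $x$ is selected, and $1$ otherwise. Replacing each gate by $(a,b) \mapsto 1-ab$ gives a programmable $e_i : [0,1]^k \to [0,1]$ that does not depend on $x_i$. With $t_i := x_i(1-x_i)$ and a small $\eta$, define
\begin{equation*}
p := \sum_i t_ie_i + \sum_{i<j} t_it_j, \qquad h := p + \eta^4F, \qquad \phi := \Big(1-\frac{h}{2k^2}\Big)^{14k^2/\eta^3}.
\end{equation*}
The power is computed by repeated squaring, and $\phi(0) = 1-O(\eta) \ge 1-c$. The polynomial $p$ vanishes on the selected edges, and
\begin{equation}
\label{eq:dp}
\partial_jp = (1-2x_j)e_j + \sum_{i \ne j} t_i\,(1-2x_j+\partial_je_i).
\end{equation}

Let $x$ be $\eta^{10}$-stationary for $-\phi$ with $\phi(x) > c$. As $c > \exp(-7)$, it holds that $p(x) \le \eta^3$. Moreover, $-\nabla\phi(x)$ is $\nabla h(x)$ times a factor of at least $7c/\eta^3 \ge 1$, so $x$ is $\eta^{10}$-stationary for $h$. After reflecting coordinates, assume that $x \in [0,1/2]^k$, so that $x_i/2 \le t_i \le x_i$. Stationarity gives
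\begin{equation}
\label{eq:kkt}
x_j\,\partial_jh(x) \le \eta^{10}, \qquad \partial_jh(x) \ge -2\eta^{10}.
\end{equation}
Call $i$ selected if $e_i(0) = 0$. In that case, $0$ minimizes $e_i$ on the cube, so $\partial_je_i(0) \ge 0$ for all $j$. Also $|\partial_iF(0)| \ge 1$, and $\partial_iF$ does not depend on $x_i$.

Suppose that $x_l > \eta$ for some $l$. From $p(x) \le \eta^3$, it follows that $e_l(x) \le 2\eta^2$ and $x_j \le 4\eta^2$ for $j \ne l$. Thus $l$ is selected and $\partial_je_l(x) \ge -O(\eta^2)$. By \eqref{eq:dp}, $\partial_jh(x) \ge \eta/4$ for $j \ne l$, hence $x_j \le 4\eta^9$. Then $\partial_lp(x) = O(\eta^9)$ and $|\partial_lh(x)| \ge \eta^4/2$, which contradicts \eqref{eq:kkt}.

Therefore all $x_j \le \eta$. If $j$ is not selected, then $\partial_jh(x) = 1-O(\eta)$, hence $x_j \le 2\eta^{10}$. The terms of \eqref{eq:dp} with $i$ selected are nonnegative, so $\partial_jp(x) \ge -O(\eta^{10})$ for all $j$. Suppose that the vertex $0$ is not a solution, and let $l$ be the edge that it selects. Every other selected $j$ was selected by its other end. It satisfies $\partial_jF(0) \ge 1$, hence $\partial_jh(x) \ge \eta^4/2$ and $x_j \le 2\eta^6$. Then $\partial_lp(x) = O(\eta^6)$ and $\partial_lh(x) \le -\eta^4/2$, which contradicts \eqref{eq:kkt}. This proves (i).

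In the original coordinates, let $\mu := 1-\frac1k\sum_ix_i$. Compute a positive integer $C$ such that $\phi \ge 1-c-C(1-\mu)$. Set $q := 7C/c$ and $\psi := c\mu + (1-c)\mu^q$. If $1-\mu \le c/C$, then $\phi \ge 1-2c$, and otherwise $\psi \le 2c$. This proves (iii). If $x$ is $\varepsilon_1$-stationary for $-\psi$, then testing with $0$ gives $c(1-\mu(x)) \le \varepsilon_1$, hence $\psi(x) \ge 1-q\varepsilon_1/c$. Take $\varepsilon_1 := \min\{\eta^{10},c^2/q\}$.
\end{proof}

Lemma~\ref{lem:loop} uses a loop in which $\psi$ is switched on, replaced by $\phi$, and $\phi$ is switched off. Away from decisive points, the first stage raises the stationary values and the other two hardly lower them.

\begin{lemma}
\label{lem:loop}
There is an absolute constant $c_0 > 0$ for which the following holds with $\K = \C$. One can compute a programmable $h$ on $\D^{k+1}$ and $\varepsilon_2 > 0$ such that, if $|w| = 1$ and $\zeta$ is $\varepsilon_2$-stationary for $h + \re(w\zeta_1)$, then $\re(\ii w\zeta_1) \ge c_0$ or $x := \frac12(1+\re\zeta_{i+1})_{i=1}^k$ is decisive.
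\end{lemma}

\begin{proof}
Write $z = z_1+\ii z_2 := 2\zeta_1$, and let $\partial_\angle := z_1\partial_{z_2} - z_2\partial_{z_1}$ be the derivative along $\ii z$. The function $\beta(z) := 2(z_1)_+(-z_2)_+$ has mean $1/(2\pi) > 1/9$ on the unit circle. By the Weierstrass theorem, there is a fixed polynomial $\gamma(z_1,z_2)$ with rational coefficients such that $\beta + \partial_\angle\gamma \ge 1/9$ on an annulus $\mathcal A \subseteq \{|z| \le 3/2\}$ around the unit circle. Define
\begin{equation*}
\Xi(z,x) := (z_2)_+^2\phi(x) + (z_1)_+^2\psi(x) + \gamma(z), \qquad h_* := \tfrac14|z|^2 - \theta\,\Xi,
\end{equation*}
so that $h_* + \re(w\zeta_1) = \frac14|z+\bar w|^2 - \frac14 - \theta\,\Xi$. Consider an $\varepsilon$-stationary point of this function. As $\nabla_z\Xi$ is bounded by an absolute constant, testing with $z' = -\bar w$ shows that $z \in \mathcal A$ if $\theta$ is a small enough rational absolute constant and $\varepsilon \le \theta/40$. Testing with $z' = z+\ii z/2$ then gives
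\begin{equation}
\label{eq:lead}
\re(\ii w\zeta_1) \ge \theta\,\partial_\angle\Xi - 2\varepsilon.
\end{equation}
Let also $\varepsilon \le \theta c^2\varepsilon_1$, and assume that $x$ is not decisive. Then
\begin{equation*}
\partial_\angle(\Xi-\gamma) = 2z_1(z_2)_+\phi - 2z_2(z_1)_+\psi \ge \beta - 8c,
\end{equation*}
as the following cases show, in view of $|2z_1z_2| \le 4$. If $z_1,z_2 \ge 0$, use Lemma~\ref{lem:phi}(iii). If $z_1,z_2 \le 0$, the left-hand side and $\beta$ vanish. If $z_1 < 0 < z_2$, then $z_2 \le c$, or $x$ is $\varepsilon_1$-stationary for $-\phi$ and $\phi(x) \le c$. If $z_2 < 0 < z_1$, then $z_1 \le c$, or $x$ is $\varepsilon_1$-stationary for $-\psi$ and $\psi(x) \ge 1-c$. Hence $\partial_\angle\Xi \ge 1/9-8c \ge 1/10$, and \eqref{eq:lead} is at least $c_0 := \theta/20$.

It remains to approximate $t_+^2$ on $[-1,1]$. Let $\varsigma_0(t) := t$ and $\varsigma_{j+1} := \varsigma_j(3-\varsigma_j^2)/2$, the Newton--Schulz iteration. Each $\varsigma_j$ is odd, and is an increasing concave map of $[0,1]$ onto itself. Each step multiplies $\varsigma_j/(1-\varsigma_j)$ by at least $3/2$, so $t(1-\varsigma_j(t)) \le (2/3)^j$ on $[0,1]$. By concavity, $t^2\varsigma_j'(t) \le 2t(1-\varsigma_j(t/2)) \le 4(2/3)^j$. Thus $t^2(1+\varsigma_j(t))/2 - t_+^2$ and its derivative are at most $3(2/3)^j$ in magnitude. Substituting this approximation in $h_*$, with $t = z_1/2$ and $t = z_2/2$, gives a programmable $h$ with $\nabla h = \nabla h_* + O((2/3)^j)$. Take $\varepsilon_2 := \varepsilon/2$ and $j$ polynomially large.
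\end{proof}

\subsection{Lowering the degree and removing the constraints}
\label{subsec:degree}
A function on $\K^N$ is called \emph{admissible} if, up to an additive constant, it has the form
\begin{equation}
\label{eq:admissible}
P(\zeta) = \sum_i \alpha_i|\zeta_i|^4 + \re\Big(\sum_{i,j} b_{ij}\zeta_j|\zeta_i|^2 + \sum_{i,j} q_{ij}\zeta_i\bar\zeta_j + \sum_i l_i\zeta_i\Big),
\end{equation}
with $\alpha_i \ge 0$ and all coefficients in $\K$ having rational real and imaginary parts. It is \emph{normalized} if all $\alpha_i \ge 1$ and all coefficients have modulus at most $3$.

Lemma~\ref{lem:gates} simulates a circuit by penalties with decreasing weights. The technique is taken from \cite{Kre,BR,FGHSQP}.

\begin{lemma}
\label{lem:gates}
Given a programmable $h$ on $\D^k$ and $\varepsilon > 0$, one can compute an admissible $p$ on $\K^N$ and $\varepsilon' > 0$ with the following property. If $|w| \le 1$ and $\zeta$ is $\varepsilon'$-stationary for $p+\re(w\zeta_1)$ on $\D^N$, then $(\zeta_1,\dots,\zeta_k)$ is $\varepsilon$-stationary for $h+\re(w\zeta_1)$ on $\D^k$.
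\end{lemma}

\begin{proof}
The identity $4\re(a\bar b) = |a+b|^2-|a-b|^2$ yields real parts, imaginary parts, and products of real numbers. So the circuit can be rewritten with gates $\zeta_j = g_j(\zeta_1,\dots,\zeta_{j-1})$, $k < j \le N$, where $g_j$ is $\K$-affine or a real multiple of some $|\zeta_i|^2$. After rescaling, all gates take values in $\frac12\D$, and $h = C\re\zeta_N$ for some $C > 0$. With $\rho_j := \zeta_j-g_j$ and a small $\omega$, set
\begin{equation*}
p := \sum_{j>k} \omega^{j-N-1}|\rho_j|^2 + C\re\zeta_N, \qquad \varepsilon' := \omega^2.
\end{equation*}
This function is admissible. On $\D^N$, $\nabla_jp = \omega^{j-N-1}(2\rho_j+O(\omega))$ for $j > k$.

Let $\zeta$ be as in the statement. If $\rho_i = O(\omega)$ for $k < i < j$, then $g_j$ is within $O(\omega)$ of the exact value of the gate, so $g_j \in \D$. Testing with $\zeta_j' = g_j$ gives $2|\rho_j|^2 \le O(\omega)|\rho_j| + \omega^2$, so $\rho_j = O(\omega)$ with a constant independent of $j$. By induction, this holds for all $j > k$. Hence $|\zeta_j| \le 3/4$ and $|\nabla_jp| \le 4\omega^2$ for $j > k$.

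Use $(\zeta_1,\dots,\zeta_k,\rho)$ as coordinates. The $\zeta_j$ have $O(1)$ first and second derivatives in these coordinates as long as $\rho = O(\omega)$. Differentiate $p$ with respect to an input $\zeta_i$ at fixed $\rho$. The chain rule gives $\nabla_ip + O(\omega^2)$. Since only the term $C\re\zeta_N$ varies, the result also equals $\nabla_ih + O(\omega)$. Thus $\nabla_ip = \nabla_ih + O(\omega)$.
\end{proof}

Lemma~\ref{lem:barrier} replaces each constraint $|\zeta_i| \le 1$ by a chain of squarings of Rosenbrock type.

\begin{lemma}
\label{lem:barrier}
Given an admissible $p$ on $\K^k$ and $\varepsilon > 0$, one can compute a normalized admissible $P$ on $\K^N$ and $\kappa,\gamma,\varepsilon' \in (0,1)$ with the following property. If $|w| \le 1$ and the gradient of $P_w := P+\kappa\re(w\zeta_1)$ at $\zeta \in \K^N$ has norm at most $\varepsilon'$, then $(\zeta_1,\dots,\zeta_k)/(1+\gamma)$ lies in $\D^k$ and is $\varepsilon$-stationary for $p_w := p+\re(w\zeta_1)$.
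\end{lemma}

\begin{proof}
Let $\gamma$ be small, $q := 2\log_2(1/\gamma)$, and $\kappa := \gamma^2$. For each $i \le k$, introduce new variables $y_1,\dots,y_q$, and set $y_0 := \zeta_i$, $y_{q+1} := 0$, and $\rho_j := |y_j|^2-y_{j+1}$. Let $P$ be $\kappa p$ plus the sum, over the $k$ chains, of $\sum_{j=0}^q|\rho_j|^2$. It is normalized and admissible, with $N = k(q+1)$. Set $R := 5N^2$, $\eta := \gamma^6$, and $\varepsilon' := \eta/(6R^2)^q$.

Let $\zeta$ be as in the statement and $\mu := \max_{i \le N}|\zeta_i|$. If $\mu \ge 1$, then $\sqrt N\mu \ge \ip{\nabla P_w}{\zeta} \ge 4\mu^4-19N^2\mu^3$. Hence $\mu \le R$, and $\kappa\norm{\nabla p_w} = O(\gamma^2q^6)$ is at most $\gamma$. Fix a chain and let $a_j := \re\rho_j$. The gradient condition gives
\begin{equation}
\label{eq:chain}
|4a_0\zeta_i + \kappa\nabla_ip_w| \le \varepsilon', \qquad \rho_{j-1} = 2a_jy_j+\xi_j, \quad |\xi_j| \le \varepsilon' \quad (1 \le j \le q).
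\end{equation}
Consequently,
\begin{equation}
\label{eq:chain2}
(1+2a_j)y_j = |y_{j-1}|^2-\xi_j, \qquad (1+2a_j)a_{j-1} = 2a_j|y_{j-1}|^2+\re\xi_j.
\end{equation}
As $a_q = |y_q|^2 \ge 0$, the second identity gives $a_j \ge -(6R^2)^{q-j}\varepsilon' \ge -\eta$ by backward induction.

Suppose that $|y_0| \le 1-\gamma$. The first identity of \eqref{eq:chain2} gives $|y_j| \le |y_{j-1}|^2+6\eta$ if $|y_{j-1}| \le 1$. By induction, $|y_j| \le (1-\gamma)^{2^j}+6(2^j-1)\eta \le 1$. In particular, $|y_q| \le \gamma^3$. By \eqref{eq:chain}, $|a_{j-1}| \le 2|a_j|+\eta$, hence $|a_0| \le 2\gamma^4$.

Suppose that $|y_0| \ge 1+\gamma$. Then $a_0 \le \gamma$ by \eqref{eq:chain}. If $|y_{j-1}| \ge 1+\gamma$ and $a_{j-1} \le \gamma$, then $\re y_j = |y_{j-1}|^2-a_{j-1} \ge 1+\gamma$ and $2a_j\re y_j \le a_{j-1}+\varepsilon'$, so $a_j \le \gamma$. For $j = q$, this contradicts $a_q = |y_q|^2$.

Therefore, for all $i \le k$, $|\zeta_i| < 1+\gamma$ and $\nabla_ip_w = -\lambda_i\zeta_i+O(\gamma)$, where $0 \le \lambda_i = O(1)$ and $\lambda_i = 0$ unless $|\zeta_i| > 1-\gamma$. So the rescaled point is $O(\gamma)$-stationary.
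\end{proof}

Applying Lemmas~\ref{lem:gates} and \ref{lem:barrier} to a quadratic polynomial with $w = 0$, and to the function from Lemma~\ref{lem:loop}, gives the outcome of this section.

\begin{corollary}
\label{cor:quartic}
\begin{enumerate}
\item[(i)] From an instance of box QP, one can compute a normalized admissible $P$ on $\R^N$ and $\varepsilon_0 > 0$ such that a solution can be computed from every rational $\zeta$ with $\norm{\nabla P(\zeta)} \le \varepsilon_0$.
\item[(ii)] From an instance of local max-cut, one can compute a normalized admissible $P$ on $\C^N$ and $\kappa,\varepsilon_0 \in (0,1)$ such that, if $|w| = 1$ and $\norm{\nabla P_w(\zeta)} \le \varepsilon_0$, then one of the following holds: $\re(\ii w\zeta_1) \ge c_0$, or $\re\zeta_2,\dots,\re\zeta_{k+1}$ have magnitude at least $1/2$ and their signs encode a solution.
\end{enumerate}
\end{corollary}

\section{Planting a quartic at every stationary point}
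\label{sec:plant}
This section converts the quartics of Corollary~\ref{cor:quartic} into WLRA problems. Fix an integer $T$ such that $T+5$ is a square, $5/T \le \min\{\tau/2,1/25\}$, and $T$ exceeds an absolute constant specified in the proof of Lemma~\ref{lem:background}. All weights belong to $\mathcal W := \{1+j/T \mid j = 0,\dots,5\}$.

\subsection{Elimination of one factor}
Let $\Gr$ be the set of $n$-by-$n$ projectors of rank $r$. If the columns of $V \in \R^{n \times r}$ span the range of $\Pi \in \Gr$ and $D$ is diagonal with entries in $\mathcal W$, set
\begin{equation*}
\Pi_D := V(V^\tp DV)^{-1}V^\tp,
\end{equation*}
which does not depend on the choice of $V$. A function $g$ on $\Gr$ is called \emph{realizable} if it is given as a constant plus a sum of terms $\tr(Q\Pi_D)$ with rational $Q$. Its \emph{slope} at $\Pi$ is the norm of its gradient as a function of $V$, taken at an orthonormal $V$. Lemma~\ref{lem:varpro} runs variable projection \cite{GP} in reverse.

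\begin{lemma}
\label{lem:varpro}
Given a realizable $g$, one can compute a WLRA problem with weights in $\mathcal W$ such that $\sigma_n(A) \ge 1$ and the following holds. If $\varepsilon \le 1$ and
\begin{equation}
\label{eq:factored}
X = UV^\tp, \quad V^\tp V = I_r, \quad \norm{\nabla f(X)V} \le \varepsilon, \quad \norm{U^\tp\nabla f(X)} \le \varepsilon(1+\norm{U}),
\end{equation}
then the slope of $g$ at $VV^\tp$ is $O(\varepsilon)$, and the last $n$ rows of $X$ are within $\varepsilon$ of $VV^\tp$.
\end{lemma}

\begin{proof}
In a term $\tr(Q\Pi_D)$, assume that $Q$ is symmetric. Subtracting $cc^\tp$ with $c = e_i+Q_{ij}e_j$ for all $i<j$, where $e_i$ is the $i$th standard basis vector, leaves a diagonal matrix. Since $\tr(D\Pi_D) = r$, a multiple of $D$ can be added to make it positive. A positive rational $a/b = ab/b^2$ is a sum of polynomially many rational squares, by the binary expansion of $ab$. Thus, up to a constant, $g = \sum_{i=1}^m c_i^\tp\Pi_{D_i}c_i$ with rational $c_i$. The sum can be taken to end with the $n$ terms $e_j^\tp\Pi_Ie_j$, which add up to $r$. Let the $i$th row of $W$ be the diagonal of $D_i$ and that of $A$ be $c_i^\tp D_i^{-1}$. The last $n$ rows of $A$ form $I_n$, so $\sigma_n(A) \ge 1$.

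The minimum of $f(UV^\tp)$ over $U$ equals $-g/2$ up to a constant. For orthonormal $V$, the minimizer $U_*$ is $O(1)$, its last $n$ rows form $V$, and the gradient of $g$ is $-2\nabla f(U_*V^\tp)^\tp U_*$. By strong convexity, \eqref{eq:factored} implies that $\norm{U-U_*} \le \varepsilon$, which gives both claims.
\end{proof}

\subsection{Two kinds of realizable functions}
Let $\nu := \dim_\R\K$ and $n = \nu\ell$. Split the indices into $\ell$ consecutive \emph{levels} of size $\nu$. From now on in this section, subscripts of $n$-by-$n$ matrices refer to $\nu$-by-$\nu$ blocks, and $D = \diag(d_1I_\nu,\dots,d_\ell I_\nu)$.

Each block-diagonal $\Pi_0 \in \Gr$ defines a \emph{chart}: a matrix $Y = (I-\Pi_0)Y\Pi_0$ represents the projector onto the range of $\Pi_0+Y$. The constraint on $Y$ acts on each block separately. As $D$ commutes with $\Pi_0$,
\begin{equation}
\label{eq:chart}
\Pi_D = (\Pi_0+Y)(D+Y^\tp DY)^{-1}(\Pi_0+Y^\tp).
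\end{equation}
The derivatives of this expression of any fixed order are $O(1)$ for $\norm{Y} \le 1$.

Two flows on $\Gr$ are used. The \emph{dilation} $V \mapsto e^{tH}V$, where $H := \diag(I_\nu,2I_\nu,\dots,\ell I_\nu)$, multiplies $Y_{ba}$ by $e^{t(b-a)}$ in every chart. If $\nu = 2$, complex numbers are identified both with vectors of $\R^2$ and with the $2$-by-$2$ matrices of multiplication by them, and $J$ is the matrix of $\ii$. The \emph{rotation} $V \mapsto (I_\ell \otimes e^{tJ})V$ conjugates each block of $\Pi_D$ by $e^{tJ}$. Derivatives along these flows are denoted by $\partial_H$ and $\partial_J$.

Lemma~\ref{lem:background} provides a function that has no critical points other than the block-diagonal projectors and is very flat at those.

\begin{lemma}
\label{lem:background}
One can compute a realizable $g_0$ such that:
\begin{enumerate}
\item[(i)] $\partial_Hg_0(\Pi) \ge 0$, and $\norm{\Pi_{ba}}^6 = O(\partial_Hg_0(\Pi))$ for $b \ne a$;
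\item[(ii)] in every chart, $\nabla g_0(Y) = O(\norm{Y}^5)$ for $\norm{Y} \le 1$;
\item[(iii)] $\partial_Jg_0 = 0$ if $\nu = 2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q(s) := \prod_{j=1}^4(1+js/T)$. Let $p$ be the polynomial of degree at most five such that $p$ has a triple zero at $0$ and $p-q$ has a triple zero at $1$. Set $\chi := p/q$. The quotient $\chi'(s)/(s^2(1-s)^2)$ is continuous in $(s,1/T)$ and equals $30$ when $1/T = 0$. Hence $\chi'(s) \ge s^2(1-s)^2$ on $[0,1]$ for $T$ large enough. Let $E_a$ be the coordinate projector onto the levels above $a$, and define
\begin{equation*}
g_0 := \sum_{a=1}^{\ell-1} \tr\chi\big((V^\tp V)^{-1}V^\tp E_aV\big).
\end{equation*}
The function $\chi$ is a rational linear combination of $1$, $s$, and the $(1+js/T)^{-1}$. These contribute $r$, $\tr(E_a\Pi_I)$, and $\tr\Pi_{I+jE_a/T}$, so $g_0$ is realizable. It satisfies (iii) because the rotation commutes with $E_a$.

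Fix $a$ and choose an orthonormal $V$, with columns $v_j$, such that $V^\tp E_aV = \diag(s_1,\dots,s_r)$. The derivative of the $a$th term along the dilation is
\begin{equation*}
2\sum_j \chi'(s_j)\big((1-s_j)\,v_j^\tp HE_av_j - s_j\,v_j^\tp H(I-E_a)v_j\big) \ge 2\sum_j \big(s_j(1-s_j)\big)^3,
\end{equation*}
because $v_j^\tp HE_av_j \ge (a+1)s_j$ and $v_j^\tp H(I-E_a)v_j \le a(1-s_j)$. As $\sum_js_j(1-s_j) = \norm{E_a\Pi(I-E_a)}^2$, this proves (i). In a chart, the same identity shows that each $s_j$ is within $O(\norm{Y}^2)$ of $0$ or $1$. So $g_0(Y)-g_0(0) = O(\norm{Y}^6)$ near $0$, and (ii) follows from Taylor's theorem.
\end{proof}

Lemma~\ref{lem:monomials} realizes certain monomials in all charts at once.

\begin{lemma}
\label{lem:monomials}
Let $a$ be a level, let $i,j \ne a$ be levels, possibly equal, and let $\mu(Y)$ be one of
\begin{equation*}
Y_{ia}, \qquad Y_{ia}Y_{ja}^\tp, \qquad Y_{ja}Y_{ia}^\tp Y_{ia}, \qquad (Y_{ia}Y_{ia}^\tp)^2.
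\end{equation*}
One can compute a rational linear combination $\Psi_\mu$ of blocks of matrices $\Pi_D$ whose Taylor polynomial of order $\deg\mu$ at $Y = 0$ is $\mu(Y)$ in every chart.
\end{lemma}

\begin{proof}
With $\bar D := D^{-1}$, the homogeneous parts of \eqref{eq:chart} of degrees $0$ to $4$ are
\begin{gather*}
\Pi_0\bar D, \qquad Y\bar D+\bar DY^\tp, \qquad Y\bar DY^\tp - \bar DY^\tp DY\bar D,\\
-Y\bar DY^\tp DY\bar D - \bar DY^\tp DY\bar DY^\tp, \qquad -Y\bar DY^\tp DY\bar DY^\tp + \bar DY^\tp DY\bar DY^\tp DY\bar D.
\end{gather*}
Their blocks are Laurent polynomials in $d_1,\dots,d_\ell$ with exponents in $\{-3,\dots,2\}$. By Vandermonde interpolation, a given coefficient of such a polynomial in one or two of the variables, the others being set to $1$, is a fixed rational combination of its values on $\mathcal W$ or $\mathcal W^2$. Apply to $\Pi_D$ the combination that extracts, respectively, the coefficient of $d_a^{-1}$ in block $(i,a)$, that of $d_a^{-1}$ in block $(i,j)$, minus that of $d_id_a^{-2}$ in block $(j,a)$, and minus that of $d_id_a^{-2}$ in block $(i,i)$.

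A factor $\bar D$ at an end of a product cannot supply $d_a^{-1}$ if the block index at that end differs from $a$. So, among the products of degree at most $\deg\mu$, only the first one listed in degree $\deg\mu$ can supply the required power of $d_a$. In it, all factors $\bar D$ must be taken at level $a$ and the factor $D$, if any, at level $i$. This gives $\mu(Y)$.
\end{proof}

\subsection{The planted function and its analysis}
Let $P$ be as in Corollary~\ref{cor:quartic}, written as in \eqref{eq:admissible}. If $\K = \R$, set $\kappa := 0$ and $\Gamma := 1$. If $\K = \C$, let $\Gamma := \diag(1,-1)$ be the matrix of conjugation. For a tuple $Z = (Z_1,\dots,Z_N)$ of $\nu$-by-$\nu$ matrices, define
\begin{equation*}
Q_+(Z) := \tr\Big(\sum_i\alpha_i(Z_iZ_i^\tp)^2 + \sum_{i,j}b_{ij}Z_jZ_i^\tp Z_i + \sum_{i,j}q_{ij}Z_iZ_j^\tp + \sum_il_iZ_i + \kappa\Gamma Z_1\Big)
\end{equation*}
and $Q_-(Z) := -Q_+(\Gamma Z\Gamma)$. The function $-Q_-$ has the form of $Q_+$, with $b_{ij}$, $q_{ij}$, and $l_i$ conjugated. If $\K = \R$, then $Q_\pm = \pm P$. If $\mu := \max_i\norm{Z_i} \ge 1$, then $\pm\ip{\nabla Q_\pm(Z)}{Z} \ge 2\mu^4-21N^2\mu^3$. Hence
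\begin{equation}
\label{eq:bounded}
|\ip{\nabla Q_\pm(Z)}{Z}| \le 1 \quad\Longrightarrow\quad \max_i\norm{Z_i} \le 11N^2.
\end{equation}

Let $\K = \C$. All coefficients except $\kappa\Gamma$ commute with $J$, so
\begin{equation}
\label{eq:torque}
\vartheta_\pm(Z) := \frac{\mathrm d}{\mathrm dt}\,Q_\pm(e^{tJ}Ze^{-tJ})\Big|_{t=0} = \pm\kappa\tr(\Gamma[J,Z_1]).
\end{equation}
Since $\Gamma J = -J\Gamma$, it holds that $\vartheta_-(Z) = \vartheta_+(\Gamma Z\Gamma)$. If $Z_i = y_iu^\tp$ with $y_i,u \in \C$ and $|u| = 1$, and $\zeta_i := y_i\bar u$, then direct substitution gives
\begin{equation}
\label{eq:rankone}
Q_+(Z) = P_{u^2}(\zeta), \qquad \vartheta_+(Z) = 2\kappa\re(\ii u^2\zeta_1), \qquad \tr Z_i = \re\zeta_i.
\end{equation}

\begin{proposition}
\label{prop:plant}
Consider an instance of box QP with any $r$, or of local max-cut with odd $r$. One can compute a realizable $g$ and $\delta > 0$ such that, if the slope of $g$ at $\Pi$ is at most $\delta^6$, then a solution can be computed from every rational matrix within $\delta^2$ of $\Pi$.
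\end{proposition}

\begin{proof}
Let $M := r+\lceil 17r^2N^2/c_0 \rceil$ and $\ell := MN$. Split the levels into $M$ \emph{groups} of $N$ consecutive levels, and let $B(a)$ be the group containing $a$. For a group $B \ne B(a)$, let $Y_{Ba} := (Y_{ba})_{b \in B}$, and let the sign $\pm$ be $+$ if $B$ lies above $a$ and $-$ otherwise. For a small $\delta$, define
\begin{equation*}
g_1^\circ(Y) := \sum_a\Big(\sum_{B \ne B(a)} \delta^4Q_\pm(Y_{Ba}/\delta) + \sum_{b \in B(a) \setminus \{a\}} \sgn(b-a)\tr\big((Y_{ba}Y_{ba}^\tp)^2\big)\Big).
\end{equation*}
This is a sum of terms $\delta^{4-\deg\mu}\tr(C\mu(Y))$, with $C$ a constant matrix and $\mu$ as in Lemma~\ref{lem:monomials}. Replacing each $\mu$ by $\Psi_\mu$ gives a realizable $g_1$ such that, in every chart and for $\norm{Y} \le 1$,
\begin{equation}
\label{eq:remainder}
\nabla g_1(Y) = \nabla g_1^\circ(Y) + O((\norm{Y}+\delta)^4).
\end{equation}
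Set $g := g_0+\delta g_1$, and let its slope at $\Pi$ be at most $\delta^6$.

\emph{Step 1: $\Pi$ lies in a chart.} As $\partial_Hg_0 = O(\delta)$, the off-diagonal blocks of $\Pi$ are $O(\delta^{1/6})$ by Lemma~\ref{lem:background}(i). Since $\Pi_{aa}-\Pi_{aa}^2 = \sum_{b \ne a}\Pi_{ab}\Pi_{ba}$, rounding the eigenvalues of the diagonal blocks to $0$ or $1$ gives a block-diagonal $\Pi_0 \in \Gr$. In its chart, $\Pi$ is represented by some $Y = O(\delta^{1/6})$. Each block of $\Pi_0$ commutes with the corresponding block of $\Pi$, so the diagonal blocks of $(I-\Pi_0)\Pi\Pi_0 = Y(I+Y^\tp Y)^{-1}$ vanish. Hence $Y_{aa} = O(\norm{Y}^3)$, and $\norm{Y}^4 = O(\sum_{b \ne a}\norm{Y_{ba}}^4)$.

\emph{Step 2: $Y = O(\delta)$.} As $\partial_Hg_0 \ge 0$, it holds that $\partial_Hg_1 \le O(\delta^5)$. For each $b \ne a$, $g_1^\circ$ contains the term $\tr((Y_{ba}Y_{ba}^\tp)^2)$ with a coefficient of the sign of $b-a$ and magnitude at least $1$. It contributes at least $2\norm{Y_{ba}}^4$ to $\partial_Hg_1^\circ$. There are no other quartic terms. By Step~1 and \eqref{eq:remainder},
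\begin{equation*}
\norm{Y}^4 = O\big(\delta(\norm{Y}+\delta)^3 + (\norm{Y}+\delta)^5\big).
\end{equation*}
Since $Y = O(\delta^{1/6})$, this implies that $Y = O(\delta)$.

\emph{Step 3: the copies decouple.} By Step~2, Lemma~\ref{lem:background}(ii), and \eqref{eq:remainder}, $\nabla g_1^\circ(Y) = O(\delta^4)$. Each block of $Y$ appears in at most one summand of $g_1^\circ$. Thus $Z^{Ba} := Y_{Ba}/\delta$ is $O(1)$, and the gradient of $Q_\pm$ at $Z^{Ba}$, restricted to the subspace allowed by the chart, is $O(\delta)$. That subspace contains $Z^{Ba}$, so \eqref{eq:bounded} applies.

Call a level \emph{occupied} if its block of $\Pi_0$ is nonzero, and a group \emph{free} if it contains no occupied level. At most $r$ levels are occupied, so at least $M-r$ groups are free. If $a$ is occupied and $B$ is free, then the only constraint on $Z^{Ba}$ is that its rows lie in the range of the $a$th block of $\Pi_0$. Moreover, $Y_{ab} = 0$ for $b \in B$, so \eqref{eq:chart} gives
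\begin{equation}
\label{eq:decode}
(\Pi_{ba})_{b \in B}/\delta = Z^{Ba} + O(\delta).
\end{equation}
This remains true if $\Pi$ is perturbed by at most $\delta^2$. The decoding procedure tries all pairs $(B,a)$ and checks the candidates. If $\K = \R$, then $\nabla P = O(\delta)$ at the point \eqref{eq:decode}, and Corollary~\ref{cor:quartic}(i) concludes the proof.

\emph{Step 4: the rotation.} Let $\K = \C$ and $r$ be odd. The rotation conjugates each $\Psi_\mu$ by $e^{tJ}$, so only the terms with coefficient $\pm\kappa\Gamma$ contribute to $\partial_Jg$. In those, $\Psi_\mu = \delta Z^{Ba}_1+O(\delta^2)$. By \eqref{eq:torque}, $\partial_Jg = \delta^5(\sum\vartheta_\pm(Z^{Ba})+O(\delta))$. Therefore
\begin{equation}
\label{eq:balance}
\sum_a\sum_{B \ne B(a)} \vartheta_\pm(Z^{Ba}) = O(\delta).
\end{equation}
There are four kinds of terms.
\begin{itemize}
\item If $a$ is not occupied, then $Z^{Ba} = 0$ and the term vanishes.
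\item At most $r^2$ terms have $a$ occupied and $B$ not free. By \eqref{eq:bounded} and \eqref{eq:torque}, each is at least $-32\kappa N^2$.
\item If $B$ is free and the $a$th block of $\Pi_0$ is $I_2$, then the full gradient of $Q_\pm$ is $O(\delta)$, and so is the term.
\item If $B$ is free and that block is $uu^\tp$, then \eqref{eq:rankone} applies to $Z^{Ba}$ if the sign is $+$, and to $\Gamma Z^{Ba}\Gamma$, with $\bar u$ in place of $u$, if it is $-$. By Corollary~\ref{cor:quartic}(ii), the term is at least $2\kappa c_0$, or the signs of the traces of the blocks in \eqref{eq:decode} encode a solution.
\end{itemize}
As $r$ is odd, some block of $\Pi_0$ has rank one, so at least $M-r$ terms are of the last kind. If none of them gave a solution, the sum in \eqref{eq:balance} would be at least $2\kappa c_0(M-r)-32\kappa r^2N^2-O(\delta) \ge 2\kappa-O(\delta)$. This is impossible for small $\delta$.
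\end{proof}

Lemma~\ref{lem:varpro} and Proposition~\ref{prop:plant} combine as follows.

\begin{corollary}
\label{cor:wlra}
Consider an instance of box QP with any $r$, or of local max-cut with odd $r$. One can compute a WLRA problem with weights in $\mathcal W$ and $\sigma_n(A) \ge 1$, and $\varepsilon_* \in (0,1)$, such that the following holds. If $X$ satisfies \eqref{eq:factored} with $\varepsilon = \varepsilon_*$, in particular if $\rank X = r$ and $\s(X) \le \varepsilon_*$, then a solution can be computed from every rational matrix within $\varepsilon_*$ of $X$.
\end{corollary}

\section{Proofs of the main theorems}
\label{sec:proofs}
All membership statements follow from Propositions~\ref{prop:PLS} and \ref{prop:PPAD} and Theorem~\ref{thm:cited}(ii). This section establishes hardness.

\subsection{The stationarity measure}
\begin{proof}[Proof of Theorem~\ref{thm:meas}]
In Corollary~\ref{cor:wlra}, $\norm{\nabla f(X)} \ge \norm{X-A} \ge \sigma_{r+1}(A) \ge 1$ on $\R_{\le r}^{m \times n}$. So every solution of $\Meas_r$ with $\varepsilon = \varepsilon_*$ has rank $r$ and satisfies $\s(X) \le \varepsilon_*$. Apply Theorem~\ref{thm:cited}(i) and (iii).
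\end{proof}

\subsection{B-stationarity}
For even $r$, a hard problem of rank $r-1$ is homogenized so that the gradient at $0$ has rank one. Apocalypses converging to $0$ then make $\Meas_r$ trivial, while every B-stationary point spends exactly one unit of rank on the new coordinate.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $r$ be odd. Every solution of $\Bstat_r$ solves $\Meas_r$. In Corollary~\ref{cor:wlra}, every B-stationary point has rank $r$ by \eqref{eq:deficient}. This proves both claims.

Let $r$ be even, and let $f$, $A$, and $\varepsilon_*$ be given by Corollary~\ref{cor:wlra} for local max-cut and rank $r-1$. For a large $K$, define on $\R^{(m+1) \times (n+1)}$
\begin{equation*}
\tilde f(\tilde X) := \tfrac12\Big((x-K)^2+\norm{y}^2+\norm{z}^2+\ip{X-\tfrac xKA}{\cH(X-\tfrac xKA)}\Big), \qquad \tilde X = \begin{bmatrix} x & y^\tp \\ z & X \end{bmatrix}.
\end{equation*}
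This function has the form \eqref{eq:problem} with $\tilde A = \diag(K,A)$ and $\tilde\cH = (I \oplus \cH)+O(1/K)$. Thus $\norm{\tilde\cH-I}_{\mathrm{op}} \le 1/20$, and the condition number is at most $1+\tau$. With $E := e_1e_1^\tp$,
\begin{equation}
\label{eq:homog}
\nabla\tilde f(\tilde X) = \tilde\cH\tilde X - KE.
\end{equation}
Since $\tr\tilde\cH \le 2(m+1)(n+1)$, a valid $\Lambda$ can be fixed before $K$.

Let $\tilde X$ be a B-stationary point, or a solution of $\Bstat_r$ with $\varepsilon = 1/K$. As $\sigma_{r+1}(\tilde A) \ge 1$, the gradient has norm at least $19/20$, so $\rank\tilde X = r$. In the second case, \eqref{eq:homog} gives $K \le (\Lambda+2)\norm{\tilde X}$. Hence, in both cases,
\begin{equation*}
\s(\tilde X) \le \min\{1/K,\norm{\tilde X}/20\}.
\end{equation*}
Let $\Pi_1$ and $\Pi_2$ be the projectors onto the column and row spaces of $\tilde X$, and $\mathcal P$ the projection onto the tangent space. Set $p := \norm{\Pi_1e_1}$ and $q := \norm{\Pi_2e_1}$. By \eqref{eq:homog}, $\norm{\tilde X-K\mathcal PE} \le \norm{\tilde X}/10$. Multiply by $\Pi_1$ on the left, and by $\Pi_2$ or $I-\Pi_2$ on the right, to obtain
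\begin{equation*}
Kpq \ge \tfrac9{10}\norm{\tilde X} > 0, \qquad Kp\sqrt{1-q^2} \le \tfrac1{10}\norm{\tilde X}.
\end{equation*}
So $\sqrt{1-q^2} \le 1/9$. Let $\Delta := \tilde X-KE$. As $(I-\Pi_1)\Delta = -K(I-\Pi_1)E$,
\begin{equation*}
\norm{\Delta-\mathcal P\Delta} = \norm{(I-\Pi_1)\Delta}\sqrt{1-q^2} \le \norm{\Delta}/9.
\end{equation*}
Since $\nabla\tilde f(\tilde X) = \tilde\cH(\Delta-\diag(0,A))$, it also holds that $\norm{\mathcal P\Delta} \le \norm{\Delta}/20+O(1)$. Hence $\Delta = O(1)$.

The Schur complement $X' := X-zy^\tp/x$ therefore exists, has rank $r-1$, and equals $X+O(1/K)$. The lower right block of $\nabla\tilde f(\tilde X)$ is $\nabla f(X')+O(1/K)$. If $Z$ is tangent to $\R_{\le r-1}^{m \times n}$ at $X'$, then $\diag(0,Z)$ is tangent at $\tilde X$, as is seen by varying $X'$ with $x$, $y$, and $z$ fixed. So the measure of $X'$ for the problem of rank $r-1$ is $O(1/K)$. By Corollary~\ref{cor:wlra}, a locally maximal cut can be computed from every rational matrix within $1/K$ of $\tilde X$.
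\end{proof}

\subsection{Descent and matrix completion}
\begin{proof}[Proof of Theorem~\ref{thm:descent}]
It suffices to treat the descent version of $\Meas_r$. Let $f$, $W$, and $A$ be given by Corollary~\ref{cor:wlra} for local max-cut and rank $1$. Weights are simulated by making $T+5$ copies of each column. Let $E := I_n \otimes \mathbf 1_{T+5}/\sqrt{T+5}$, which is rational with orthonormal columns. For a large $K$, take as data
\begin{equation*}
\begin{bmatrix} A_1 \\ KB \end{bmatrix}, \qquad A_1 := \begin{bmatrix} AE^\tp & 0_{m \times (r-1)} \end{bmatrix}, \qquad B := \diag(E^\tp,2I_{r-1}).
\end{equation*}
In row $i \le m$, exactly $TW_{ij}$ of the copies of column $j$ are observed. All entries outside the block $AE^\tp$ are observed. Splitting $X$ into the corresponding row blocks $X_1$ and $X_2$, the cost is $f_1(X_1)+\frac12\norm{X_2-KB}^2$, where
\begin{equation}
\label{eq:f1}
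f_1\big(\begin{bmatrix} X'E^\tp & X'' \end{bmatrix}\big) = \tfrac{T}{T+5}f(X')+\tfrac12\norm{X''}^2.
\end{equation}
Let the blocks of $X_0$ be $0$ and $K\diag(e_1e_1^\tp E^\tp,2I_{r-1})$. Let $X$ be a solution with $\varepsilon := K^{-2}$, and $\Pi$ the projector onto its row space.

Write $B^\tp B = R_1+3R_2$ with $R_1 := \diag(EE^\tp,I_{r-1})$ and $R_2 := \diag(0,I_{r-1})$. As $\norm{X_2-KB}^2 \ge K^2\tr(B^\tp B(I-\Pi))$, the descent condition gives
\begin{equation*}
2f_1(X_1) + K^2\big(r-\tr(R_1\Pi)\big) + 3K^2\big(r-1-\tr(R_2\Pi)\big) \le 2f_1(0).
\end{equation*}
All three terms are nonnegative. Hence $\rank X = r$, so that $\s(X) \le K^{-2}$, and both $(I-R_1)\Pi$ and $(I-\Pi)R_2$ are $O(1/K)$. Therefore $\Pi = \hat\Pi+O(1/K)$, where $\hat\Pi := \diag(Evv^\tp E^\tp,I_{r-1})$ for some unit vector $v$. The observed part of $X_1$ is $O(1)$, and that of $X_1\hat\Pi = X_1+O(\norm{X_1}/K)$ has at least half the norm of $X_1\hat\Pi$. It follows that $X_1 = O(1)$, and that $X_1 = \begin{bmatrix} uv^\tp E^\tp & X'' \end{bmatrix}+O(1/K)$ with $u = O(1)$. Also, $X_2 = O(K)$.

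Let $G := \nabla f(uv^\tp)$. For every $u'$, the direction with blocks $u'\begin{bmatrix} v^\tp E^\tp & 0 \end{bmatrix}\Pi$ and $0$ is tangent at $X$. By \eqref{eq:f1}, $Gv = O(1/K)$. Next, let $\Omega \in \R^{n \times n}$ be skew-symmetric with $\norm{\Omega} \le 2$, $\Omega_1 := \diag(\Omega,0)$, and $\Omega_2 := \diag(E\Omega E^\tp,0)$. The curve with blocks $X_1e^{t\Omega_2}$ and $e^{-t\Omega_1}X_2e^{t\Omega_2}$ has rank $r$ and speed $O(K)$. It leaves $\norm{X_2-KB}$ unchanged because $\Omega_1B = B\Omega_2$. Hence $\ip{G}{uv^\tp\Omega} = O(1/K)$. The vector $\Omega^\tp v$ can be any unit vector orthogonal to $v$, and $u^\tp Gv = O(1/K)$, so $u^\tp G = O(1/K)$. By Corollary~\ref{cor:wlra}, a locally maximal cut can be computed from the rational matrix $X_1\begin{bmatrix} E^\tp & 0 \end{bmatrix}^\tp = uv^\tp+O(1/K)$.

For weights in $[1,1+\tau]$, take $E := I_n$, keep the weights $W$ on the block $A$, and give all other entries weight $1$. Then \eqref{eq:f1} holds without the factor $T/(T+5)$, and the rest of the argument is unchanged.
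\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Unless every problem in PLS is solvable in polynomial time, no algorithm computes B-stationary points on the determinantal variety in time polynomial in the input size and $\log(1/\varepsilon)$. This holds for every rank, and for quadratic functions whose Hessian is arbitrarily close to the identity (Theorem~\ref{thm:B}). The accuracy in the reductions is exponentially small, as the $O(\varepsilon^{-2})$ bound of \cite{OA24} leads one to expect. The two guarantees established in \cite{OA24} correspond to problems of the same complexity if $r$ is odd, and of different complexities if $r$ is even, unless $\mathrm{PLS} \subseteq \mathrm{PPAD}$ (Theorem~\ref{thm:meas}).

Two cases are not settled here. For even $r$, the restriction of $\Bstat_r$ to entrywise weights, without a descent condition, is only shown to be CLS-hard and in PLS. For matrix completion, hardness is only shown under the descent condition.

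\begin{thebibliography}{99}
\small
\bibitem{AH} A.~A. Ahmadi and G.~Hall, \emph{On approximate computation of critical points}, arXiv:2601.21917, 2026.
\bibitem{BR} Y.~Babichenko and A.~Rubinstein, \emph{Settling the complexity of Nash equilibrium in congestion games}, in Proc. STOC, 2021.
\bibitem{BNS} S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro, \emph{Global optimality of local search for low rank matrix recovery}, in Proc. NIPS, 2016.
\bibitem{ES} B.~C. Eaves and H.~Scarf, \emph{The solution of systems of piecewise linear equations}, Math. Oper. Res., 1 (1976).
\bibitem{FGHS} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani, \emph{The complexity of gradient descent: CLS = PPAD $\cap$ PLS}, J. ACM, 70 (2023).
\bibitem{FGHSQP} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani, \emph{The complexity of computing KKT solutions of quadratic programs}, in Proc. STOC, 2024; arXiv:2311.13738.
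\bibitem{GG} N.~Gillis and F.~Glineur, \emph{Low-rank matrix approximation with weights or missing data is NP-hard}, SIAM J. Matrix Anal. Appl., 32 (2011).
\bibitem{GH} P.~W. Goldberg and A.~Hollender, \emph{The Hairy Ball problem is PPAD-complete}, J. Comput. System Sci., 122 (2021); section numbers refer to arXiv:1902.07657.
\bibitem{GP} G.~H. Golub and V.~Pereyra, \emph{The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate}, SIAM J. Numer. Anal., 10 (1973).
\bibitem{HZ} A.~Hollender and M.~Zampetakis, \emph{The computational complexity of finding stationary points in non-convex optimization}, in Proc. COLT, 2023; arXiv:2310.09157.
\bibitem{JPY} D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis, \emph{How easy is local search?}, J. Comput. System Sci., 37 (1988).
\bibitem{KPP} A.~Kontogiannis, I.~Panageas, and V.~Pollatos, \emph{The computational complexity of avoiding strict saddle points in constrained optimization}, arXiv:2604.02285, 2026.
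\bibitem{Kre} M.~W. Krentel, \emph{On finding and verifying locally optimal solutions}, SIAM J. Comput., 19 (1990).
\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal, \emph{Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy}, Math. Program., 199 (2023).
\bibitem{OA23} G.~Olikier and P.-A. Absil, \emph{An apocalypse-free first-order low-rank optimization algorithm with at most one rank reduction attempt per iteration}, SIAM J. Matrix Anal. Appl., 44 (2023).
\bibitem{OA24} G.~Olikier and P.-A. Absil, \emph{Computing Bouligand stationary points efficiently in low-rank optimization}, arXiv preprint, September 2024.
\bibitem{OGA} G.~Olikier, K.~A. Gallivan, and P.-A. Absil, \emph{Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points}, arXiv:2201.03962, version of March 2026.
\bibitem{OW} G.~Olikier and I.~Waldspurger, \emph{Projected gradient descent accumulates at Bouligand stationary points}, SIAM J. Optim., 35 (2025).
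\bibitem{Pap} C.~H. Papadimitriou, \emph{On the complexity of the parity argument and other inefficient proofs of existence}, J. Comput. System Sci., 48 (1994).
\bibitem{SY} A.~A. Sch\"affer and M.~Yannakakis, \emph{Simple local search problems that are hard to solve}, SIAM J. Comput., 20 (1991).
\bibitem{SU} R.~Schneider and A.~Uschmajew, \emph{Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality}, SIAM J. Optim., 25 (2015).
\bibitem{Todd} M.~J. Todd, \emph{Orientation in complementary pivot algorithms}, Math. Oper. Res., 1 (1976).
\bibitem{YGY} Y.~Yang, B.~Gao, and Y.-x. Yuan, \emph{Variational analysis of determinantal varieties}, arXiv:2511.22613, 2025.
\end{thebibliography}
\end{document}
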